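# On the failure of error bounds at infinity for polynomial inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often a polynomial inequality has no error bound at infinity. Let $n\ge2$ and $d\ge4$, and let $s\ge1-d$ be an integer. Among real polynomials $g$ of degree at most $d$ in $n$ variables, consider those for which $S=\{g\le0\}$ is nonempty but no estimate $\operatorname{dist}(x;S)\le\alpha\|x\|^s[g(x)]_+$ holds for large $x$. We prove that they form a set of codimension exactly $\min\{d+s,\ n(d-2)+3\}$. For $s=0$, it follows that no sufficient condition can have an exceptional set of larger codimension than Tuyen's subdifferential condition. For $s\le1$ we also treat systems of polynomial inequalities.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be closed, let $g$ be a function on $\mathbb R^n$, and suppose that
$$S:=\{x\in\Omega : g(x)\le0\}\tag{1.1}$$
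is nonempty. We say that $S$ has an *error bound of order $s$ at infinity* if there are $\alpha,R>0$ such that
$$\operatorname{dist}(x;S)\le\alpha\|x\|^s[g(x)]_+\qquad\text{for all }x\in\Omega\text{ with }\|x\|>R,\tag{1.2}$$
where $[a]_+:=\max\{a,0\}$. The property becomes weaker as $s$ grows. For $s=0$ it is the error bound at infinity introduced by Tuyen [17].

Error bounds on unbounded sets go back to Hoffman's theorem on linear inequalities [9]. For polynomials, Hà [7] characterized global Hölder bounds, Dinh, Hà and Pham [4] obtained them for non-degenerate systems, and Hà and Hoàng [8] studied their dependence on the right-hand side. Using the subdifferential at infinity of Kim, Nguyen and Pham [11], Tuyen proved that for $\Omega=\mathbb R^n$ the condition
$$0\notin\partial g(\infty)\tag{1.3}$$
implies (1.2) with $s=0$ [17, Theorem 3.1]. A directional version is given in [10]. For a polynomial, (1.3) says that the gradient stays away from zero at infinity. This is the real form of Broughton's tameness [2]; see [3] for related growth conditions on the gradient.

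We ask how much room is left for better criteria, and we measure a criterion by the codimension of the set of polynomials that it does not cover. Global Lipschitz error bounds already fail in codimension one, at polynomials with a nondegenerate local minimum of value zero. At infinity the answer is different. For $\Omega=\mathbb R^n$, $n\ge2$, degree at most $d$ with $d\ge4$, and every integer $s\ge1-d$, we show that (1.2) fails in codimension exactly
$$\min\{d+s,\ n(d-2)+3\}.$$
Condition (1.3) fails in codimension $d$, so it is optimal in this sense. Each additional factor $\|x\|$ in (1.2) gains exactly one codimension until $n(d-2)+3$ is reached, and no weight gains more. For $1-d\le s\le1$ we also give a criterion for systems on closed semialgebraic sets which fails only in codimension at least $d+s$, where $d$ is now the smallest degree. In contrast, the hypotheses for systems in [17] can fail on an open set.

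The number $n(d-2)+3$ is known in algebraic geometry as the codimension of the hypersurfaces that are singular along a line. Slavov [15] proved, for $n\ge3$ and large $d$, that these form the largest family with non-isolated singularities; see also Pukhlikov [14] and Tseng [16]. From this circle of work we borrow the idea of fixing the linear span of a singular curve and paying for its choice. Our problem requires arcs that are singular only to a prescribed finite order. We count the conditions imposed by such arcs with the help of Dyson's and Freiman's theorems on sums of sets.

Section 2 collects the tools. Section 3 treats one inequality, and Section 4 treats systems.

## 2. Preliminaries

Throughout, $n\ge2$, and $\mathcal P_d$ is the space of real polynomials of degree at most $d$ in $n$ variables. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. For a polynomial $g$, the set $\partial g(\infty)$ consists of the limits of $\nabla g(x_i)$ with $x_i\to\infty$. The set $\partial^\infty g(\infty)$ consists of the limits of $r_i\nabla g(x_i)$ with $x_i\to\infty$ and $r_i\downarrow0$ [11, Proposition 4.4].

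### 2.1. Semialgebraic families

We use the standard facts on dimension, stratification, semialgebraic choice and curve selection [1], together with Puiseux's theorem with parameters.

**Lemma 2.1** (see [13]). *Let $B$ be a nonempty semialgebraic set, and let $\psi(b,t)$ be a semialgebraic map defined for $b\in B$ and large $t$. Then $B$ contains an analytic manifold $M$ with $\dim M=\dim B$ on which, for some integer $p\ge1$ and all large $t$,*
$$\psi(b,t)=\sum_{i\ge i_0}\psi_i(b)\,t^{-i/p},$$
*where $\sum_i\psi_i(b)\zeta^{i-i_0}$ is analytic near $M\times\{0\}$.*

An estimate $O(t^\sigma)$ or $o(t^\sigma)$ that holds for every $b\in M$ says that certain coefficients vanish identically. It can therefore be differentiated along $M$.

To bring infinity to a finite place, we associate with $g\in\mathcal P_d$ the polynomial
$$G(z,y):=z^dg(1/z,\,y/z),\qquad y=(y_2,\dots,y_n).\tag{2.1}$$
The map $g\mapsto G$ is a linear automorphism of $\mathcal P_d$.

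### 2.2. Sums of sets

For a finite set $A\subset[0,\infty)$, we write $qA$ for the sum $A+\dots+A$ of $q$ copies and put $\#(A;l):=|A\cap(0,l]|$. The next lemma is Dyson's theorem [5] for real numbers in place of integers. We include the proof, which follows his transform argument.

**Lemma 2.2.** *Let $A_1,\dots,A_q\subset[0,\infty)$ be finite sets containing $0$, and let $0<\theta\le1$. If $\sum_i\#(A_i;l)\ge\theta l$ for $l=1,\dots,L$, then $\#(A_1+\dots+A_q;l)\ge\theta l$ for these $l$.*

*Proof.* We use induction on $q$ and then on the size of $B:=A_q$. The case $q=1$ is trivial, and $B=\{0\}$ can be dropped. Otherwise, let $c$ be the least number such that $c\in A_i$ and $c+B\not\subset A_i$ for some $i<q$. Put
$$B^*:=\{b\in B: c+b\notin A_i\},\qquad A_i':=A_i\cup(c+B^*),\qquad B':=B\setminus B^*.$$
Then $0\in B'$, $|B'|<|B|$ and $A_i'+B'\subset A_i+B$. It suffices to verify the hypothesis for the new family.

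Write $\Sigma(I):=\sum_{j<q}|A_j\cap I|$. The minimality of $c$ gives $\Sigma([b,b+x])\ge\Sigma([0,x])$ for $b\in B$ and $0\le x<c$. We claim that
$$\Sigma([0,x])\ge\theta(x+1)\qquad\text{for integers }0\le x<c,\ x\le L.$$
This follows from the hypothesis if $\#(B;x)=0$. If $b\in B\cap(0,x]$, it follows by induction on $x$ from
$$\Sigma([0,x])\ge\Sigma([0,\lceil b\rceil-1])+\Sigma([0,x-\lceil b\rceil]).$$

Now fix $l\le L$. If $B$ has no positive element in $(l-c,l]$, the transform does not change the count up to $l$. Otherwise let $b$ be the least such element. The old family has at least $\theta(\lceil b\rceil-1)$ elements in $(0,\lceil b\rceil-1]$. Each of them survives or is replaced by a new element of $(0,l]$. In addition, the claim gives $\Sigma([b,l])\ge\theta(l-\lceil b\rceil+1)$. The new count is therefore at least $\theta l$. ∎

**Lemma 2.3** (Freiman; see [12, Chapter 1]). *If $A\subset\mathbb Z$ is finite, $|A|\ge3$ and $|2A|\le3|A|-4$, then $A$ lies in an arithmetic progression with at most $2|A|-3$ terms.*

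## 3. The exact codimension for one inequality

### 3.1. A sufficient condition

We begin with a weighted form of the argument in [17], stated generally enough for Section 4. Let $\Omega$ be closed, unbounded and semialgebraic, and let $g=\max\{g_1,\dots,g_m\}$ with polynomials $g_i$. Fix a partition of $\Omega$ into finitely many semialgebraic $C^1$ manifolds, called strata. Let $P_x$ be the orthogonal projection onto the tangent space of the stratum through $x$, and set
$$\chi(x):=\min\big\{\|P_xv\| : v\in\operatorname{co}\{\nabla g_i(x): g_i(x)=g(x)\}\big\}.$$

**Proposition 3.1.** *If $S\neq\emptyset$ and*
$$\liminf_{x\in\Omega,\ x\to\infty}\|x\|^{s-1}\big(|g(x)|+\|x\|\chi(x)\big)>0,\tag{3.1}$$
*then $S$ has an error bound of order $s$ at infinity.*

*Proof.* If not, there are $x_k\in\Omega$ with $x_k\to\infty$ and
$$\delta_k:=\operatorname{dist}(x_k;S)>k\|x_k\|^sg(x_k)>0.$$
For large $k$ we have $\delta_k\le2\|x_k\|$. Apply Ekeland's principle [6] to $[g]_+$ on $\Omega$ with radius $\delta_k/4$. It gives $y_k\in\Omega$ with $\|y_k-x_k\|\le\delta_k/4$ and $0<g(y_k)\le g(x_k)$, which minimizes $g+4\delta_k^{-1}g(x_k)\|\cdot-y_k\|$ locally on its stratum. By the first-order optimality condition and the choice of $x_k$,
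$$\chi(y_k)\le\tfrac4k\|x_k\|^{-s},\qquad g(y_k)\le\tfrac2k\|x_k\|^{1-s}.$$
Since $\frac12\|x_k\|\le\|y_k\|\le\frac32\|x_k\|$, this contradicts (3.1). ∎

For the rest of this section, $\Omega=\mathbb R^n$, $m=1$ and $d\ge4$. We write
$$h:=d-1,\qquad e:=d-2.$$
For an integer $s$, let $F_s$ be the set of $g\in\mathcal P_d$ for which $S$ is nonempty and has no error bound of order $s$ at infinity. Let
$$B_s:=\Big\{g\in\mathcal P_d:\ \liminf_{x\to\infty}\|x\|^{s-1}\big(|g(x)|+\|x\|\,\|\nabla g(x)\|\big)=0\Big\}.$$
Both sets are semialgebraic, and $F_s\subset B_s$ by Proposition 3.1.

**Theorem 3.1.** *For $n\ge2$, $d\ge4$ and every integer $s\ge1-d$,*
$$\operatorname{codim}F_s=\operatorname{codim}B_s=\min\{d+s,\ n(d-2)+3\}.$$

We first construct large families inside $F_s$, and then bound the dimension of $B_s$.

### 3.2. Inequalities without an error bound

**Proposition 3.2.** *Let $1\le N\le ne+3$. There are a manifold $Y\subset\mathcal P_d$ of codimension $N$ and a point $\bar x$ with $\bar x_1>0$ with the following property. Every $g\in Y$ satisfies $g(\bar x)<0$, and there are a curve $\gamma(t)=O(t)$ with $\gamma_1(t)=t$ and constants $c,c'>0$ such that, as $t\to+\infty$,*
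$$g(\gamma(t))\sim ct^{d-N},\qquad\operatorname{dist}(\gamma(t);S)\ge c't.$$
*In particular, (1.2) fails on $Y$ for every real $s<N-d+1$.*

*Proof.* We use the coordinates (2.1). With $y_1:=z$, consider the quartic
$$G^0:=\sum_{j=2}^n(y_j-zy_{j-1})^2.$$
Since $G^0(0,y)=\|y\|^2$, the implicit function theorem gives $\varepsilon>0$ with the following property. For $G$ near $G^0$ and $z$ near $0$, the function $G(z,\cdot)$ has a unique minimizer $y(G,z)$ on the ball $\|y\|<\varepsilon$, this minimizer is analytic in $(G,z)$, and $\|y(G,z)\|<\varepsilon/2$. Write the minimum value as $\sum_ic_i(G)z^i$.

The minimum value vanishes identically for $G=G^0$. Its derivative at $G^0$ in a direction $H\in\mathcal P_d$ is $H(z,z^2,\dots,z^n)$, which can be any polynomial of degree at most $nd$. Since $N+1\le nd$, the equations $c_0=\dots=c_{N-1}=0$ define a manifold $Z$ of codimension $N$ near $G^0$, and $Z$ has a tangent vector $H$ with
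$$H(z,z^2,\dots,z^n)=z^N(1-z).$$
Moving in $Z$ along this vector shows that the relatively open set
$$Y:=\{G\in Z:\ c_N(G)>0,\ G(2,4,\dots,2^n)<0\}$$
is nonempty. The second inequality provides $\bar x$. The first shows that $g>0$ whenever $x_1$ is large and $\|(x_2,\dots,x_n)\|<\varepsilon x_1$. Hence $\gamma(t):=t\,(1,y(G,1/t))$ has the required properties. ∎

**Proposition 3.3.** *There is a semialgebraic set of codimension $ne+3$ that lies in every $F_s$. For its members, the ratio $\operatorname{dist}(x;S)/g(x)$, $x\notin S$, is unbounded near points arbitrarily far from the origin.*

*Proof.* Write $x=(x_1,x')$. The polynomials that vanish with their gradient on the $x_1$-axis form a linear space of codimension $(d+1)+(n-1)d=nd+1$. Let $V$ be its open subset on which the terms $x_1^{d-2}x_ix_j$, $i,j\ge2$, define a positive definite form in $x'$.

For $g\in V$ and large fixed $t$, the function $g$ is comparable with $\|x'\|^2$ near $(t,0)$. There $S$ coincides with the axis, so the ratio is unbounded.

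The substitutions $x'\mapsto x'-a-bx_1$ preserve this property and define a semialgebraic map $V\times\mathbb R^{2n-2}\to\mathcal P_d$. By the local description of $S$, the axis is isolated among the lines contained in $S$. The fibres of the map are therefore discrete, and its image has codimension $nd+1-(2n-2)=ne+3$. ∎

### 3.3. Conditions imposed by an arc

Let $\mathcal O:=\mathbb R[[z^{1/p}]]$, and let $\operatorname{ord}$ denote the order in $z$. Consider an arc $\omega\in\mathcal O^n$ whose coordinates have orders $0<a_1<\dots<a_n<\infty$, one of which equals $1$. Let $k$ be the least $j\ge1$ such that $j=n$ or $a_{j+1}>jh+1$. Put
$$r:=n-k,\quad\kappa:=k-1,\quad\tau:=kh+1,\quad A_j:=\{0,a_1,\dots,a_j\},\quad A:=A_k.$$
Note that $1\in A$. We denote the variables by $u_1,\dots,u_n$.

The next proposition says that either the values of a polynomial along $\omega$ impose enough conditions, or $\omega$ is close to a $k$-plane and the derivatives supply the missing ones.

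**Proposition 3.4.** *Let $N$ be an integer with $1\le N\le ne+3$. At least one of the following holds.*

1. $|dA\cap[0,N-1]|\ge N$.
2. *We have $r\ge1$ and $N\ge\tau+2$. Moreover, if a submodule $\Lambda\subset\mathcal O^{n-1}$ is generated by $z^\tau\mathcal O^{n-1}$ and $\kappa$ further vectors, then the space*
$$K:=\{H\in\mathcal P_d:\ \operatorname{ord}H(\omega)>N-1,\ (\partial_2H(\omega),\dots,\partial_nH(\omega))\in\Lambda\}$$
*has codimension at least $Q:=ne+3+r(k+1)$.*

*Proof.* Assume that the first alternative fails.

*Step 1. Numerical consequences.* For $j\le k$ we have $a_j\le(j-1)h+1$, so $\#(A_j;l)\ge l/h$ for integers $l\le jh$. Lemma 2.2 gives
$$|hA_j\cap[0,l]|\ge l+1\qquad(l=0,\dots,jh).\tag{3.2}$$
The same argument with $d$ copies of $A$ gives $|dA\cap[0,l]|\ge l+1$ for $l\le kd$. Hence $N-1>kd$.

Next suppose that $L\ge kh$ is an integer and that $|hA\cap[0,l]|\ge l+1$ for $l=0,\dots,L$. The set $dA$ contains the disjoint sets $hA\cap[0,\lceil a_k\rceil-1]$ and $a_k+hA$. Thus $|dA\cap[0,l]|\ge l+1$ for $l\le\lceil a_k\rceil+L$, and so
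$$N-1\ge\lceil a_k\rceil+L+1.\tag{3.3}$$
By (3.2) we may always take $L=kh$, which gives $N\ge\tau+2$. Comparing both lower bounds for $N-1$ with $N-1\le(k+r)e+2$, we obtain
$$re\ge2\kappa+1,\qquad a_k\le re.\tag{3.4}$$
In particular $r\ge1$.

*Step 2. Leading terms of $\Lambda$.* Let $\mathbf e_2,\dots,\mathbf e_n$ be the standard basis of $\mathcal O^{n-1}$, and give the term $z^\sigma\mathbf e_j$ the weight $\sigma+a_j$. The *leading term* of a vector is its term of least weight, with ties resolved in favour of the largest $j$.

Let $\tau_j$ be the least $\sigma$ for which $z^\sigma\mathbf e_j$ is the leading term of a vector in $\Lambda$. By successive cancellation of leading terms, the terms $z^\sigma\mathbf e_j$ with $\sigma<\tau_j$ span $\mathcal O^{n-1}/\Lambda$ over $\mathbb R$. This quotient has dimension at least $p\tau(n-1-\kappa)=p\tau r$. Therefore
$$0\le\tau_j\le\tau,\qquad\sum_{j=2}^n\tau_j\ge r\tau.$$
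It follows that, whenever $0\le\beta_2\le\dots\le\beta_n\le\tau$,
$$\sum_{j=2}^n\min\{\tau_j,\beta_j\}\ \ge\ \sum_{j=2}^n\frac{\tau_j}{\tau}\beta_j\ \ge\ \beta_2+\dots+\beta_{r+1}.\tag{3.5}$$

*Step 3. Independent monomials.* The *weight* of a monomial in $u$ is its order along $\omega$. Its *index* is the largest $j$ for which it contains $u_j$; the constant monomial has index $1$. Call a set $\mathcal M$ of monomials of degree at most $d$ *admissible* if no two members share both weight and index, and every member, of index $j$ and weight $\nu$, satisfies one of the following:

- (a) $j\ge2$ and $\nu-a_j<\tau_j$;
- (b) $\nu\le N-1$, and no member of smaller index has weight $\nu$.

We claim that $\operatorname{codim}K\ge|\mathcal M|$ for such a set. Let $H$ be a nonzero combination of its members. Among the monomials of least weight $\nu$ in $H$, take the one of largest index $j$. If it satisfies (a), then $(\partial_iH(\omega))_{i\ge2}$ has leading term $z^{\nu-a_j}\mathbf e_j$ and is not in $\Lambda$. If it satisfies (b), it is the only monomial of weight $\nu$ in $H$, so $\operatorname{ord}H(\omega)=\nu\le N-1$. In both cases $H\notin K$.

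It remains to find an admissible set with at least $Q$ members. We will use the identities
$$Q=kd+1+r(k+h)-2\kappa=d+1+rd+\kappa(e+r).\tag{3.6}$$
We always include $1,u_1,\dots,u_1^d$, which satisfy (b). For $j\ge2$ put $j':=\min\{j,k\}$. For each $\sigma\in hA_{j'}$, fix a monomial $\mu(j,\sigma)$ of degree at most $d$, index $j$ and weight $a_j+\sigma$. We distinguish two cases.

*Case 1. $A\subset\mathbb Z$ or $a_k\le k$.* For $1\le j\le k$, put $E_j:=\{0,1,\dots,jh\}$ if $A\subset\mathbb Z$, and $E_j:=hA_j$ otherwise. Then $E_j\subset hA_j$, and (3.2) holds with $E_j$ in place of $hA_j$. By Step 1, $a_k+\max E_k\le N-1$.

For $j\ge2$, the $d$ largest elements of $E_j$ are at least $\max E_{j-1}$. This is clear in the integer case. In the other case, consider the $d$ elements $ia_j+(h-i)a_{j-1}$, $0\le i\le h$.

Include all $\mu(j,\sigma)$ with $\sigma\in E_{j'}$ and $\sigma<\tau_j$. These satisfy (a). For $2\le j\le k$, include also the $\mu(j,\sigma)$ given by the $d$ largest elements of $E_j$. These satisfy (b), because members of smaller index have weight at most $a_{j-1}+\max E_{j-1}$.

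An index $2\le j\le k$ contributes at least
$$\min\{\tau_j+d,\ jh+1\}=d+\min\{\tau_j,\ (j-1)h\}$$
members, and an index $j>k$ contributes at least $\tau_j$. With $\rho:=\min\{r,\kappa\}$, inequality (3.5) gives
$$|\mathcal M|\ge kd+1+\tfrac12h\rho(\rho+1)+(r-\rho)\tau.$$
Since $\tau\ge k+h$, we get from (3.6)
$$|\mathcal M|-Q\ge\tfrac12h\rho(\rho-1)-\rho k+2\kappa.$$
The right side is zero if $\rho=0$. Otherwise $h\rho\ge2\kappa$, by (3.4) if $\rho=r$ and by $h\ge2$ if $\rho=\kappa$. The right side is then at least $\kappa-\rho\ge0$.

*Case 2. $A\not\subset\mathbb Z$ and $a_k>k$.* An arithmetic progression containing $A$ contains $0$, $1$ and a non-integer. Its difference is therefore at most $1/2$, and it has more than $2k+1$ terms. Lemma 2.3, applied after multiplication by $p$, gives $|2A|\ge3k$. We first deduce that
$$k\le2r,\qquad\text{and if }k=2r\text{ then }e\ge2\lceil a_k\rceil+2\kappa\ge4k.\tag{3.7}$$

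Suppose $k\ge2r$. Then $2a_k\le kh$ by (3.4). Write $hA$ as the sum of $\lfloor h/2\rfloor$ copies of $2A$ and, if $h$ is odd, one copy of $A$. For $l\le kh$ we have $\#(A;l)\ge l/h$, and Lemma 2.2 with $\theta=2/h$ gives $\#(2A;l)\ge2l/h$. So the counting functions of the summands add up to at least $l$. For $l>kh$ they add up to at least
$$L:=kh+\lfloor h/2\rfloor\kappa\ge kh+e\kappa/2.$$
By Lemma 2.2, inequality (3.3) holds with this $L$. Together with $N-1\le(k+r)e+2$, it gives $2\lceil a_k\rceil+2\kappa\le(2r-\kappa)e$. This proves (3.7).

Now include all $\mu(j,\sigma)$ with $\sigma<\tau_j$ and $\sigma\le j'h$. They satisfy (a). By (3.2), and by (3.5) with $\beta_j=j'h+1$,
$$|\mathcal M|\ge d+1+rd+h\sum_{i=1}^r\min\{i,\kappa\}.$$
In view of (3.6), it is enough to have
$$(e+1)\sum_{i=1}^r\min\{i,\kappa\}\ge\kappa(e+r).\tag{3.8}$$
If $\kappa\le r$, the sum is at least $\kappa(r+1)/2$, and (3.8) follows from $(e-1)(r-1)\ge0$.

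Let $\kappa>r\ge3$, and put $\Theta:=r(r+1)/2$. Then $\Theta>\kappa$ by (3.7), $e\ge3$ by (3.4), and (3.8) reads $D:=e(\Theta-\kappa)+\Theta-r\kappa\ge0$. There are three possibilities.

- If $\kappa\le2r-2$ and $e\ge4$, then $D\ge5\Theta-(r+4)(2r-2)=\frac12(r^2-7r+16)>0$.
- If $e=3$, then $\kappa\le(3r-1)/2$ by (3.4), so $D\ge\frac12(r-1)(r-3)\ge0$.
- If $\kappa=2r-1$, then $e\ge4\kappa$ by (3.7) and $\Theta-\kappa\ge r/4$, so $D>0$.

By (3.7), only $r=2$, $k=4$ is left. Here $h\ge17$, $4<a_4\le h-2$ and $Q=d+1+(5h+5)$. The middle term of (3.5) is at least
$$2(3h+1)-\frac{h\tau_2}{\tau}+\frac{h\tau_4}{\tau}\ \ge\ 5h+2+\frac{\tau_4}5.$$
This suffices if $\tau_4\ge15$. Otherwise at most three members are missing, and all members of index at most $4$ have weight at most $a_4+3h$.

Let $l$ be the least integer with $la_4>3h$. Then $l\le3h/4+1\le h-2$. The monomials $u_4^{l+1}u_1^i$, $i=0,1,2$, have degree at most $d$ and distinct weights in the interval $(a_4+3h,\ a_4+4h]$. By (3.3) they satisfy (b). Adding them gives an admissible set with at least $Q$ members. ∎

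### 3.4. Proof of Theorem 3.1

Propositions 3.2 and 3.3 give $\operatorname{codim}F_s\le\min\{d+s,ne+3\}$. We have $F_s\subset B_s$, and $B_s$ decreases as $s$ grows. It therefore remains to prove that $\operatorname{codim}B_s\ge N$ whenever $N:=d+s\le ne+3$.

For $g\in B_s$, choose semialgebraically a minimizer $\gamma(g,t)$ of $|g|+t\|\nabla g\|$ on $\{\|x\|_\infty=t\}$. A semialgebraic function of $t$ is eventually monotone, so the definition of $B_s$ gives
$$g(\gamma)=o(t^{1-s}),\qquad\nabla g(\gamma)=o(t^{-s}).$$
Pass to a manifold $M\subset B_s$ of the same dimension as in Lemma 2.1. After shrinking $M$ and applying a signed permutation of the variables, we may assume $\gamma_1=t$.

In the coordinates (2.1), with $z=1/t$, the curve becomes an arc $\omega=(z,y(z))\in\mathcal O^n$ that depends analytically on $G\in M$. We have
$$\partial_{y_j}G=z^{d-1}\partial_jg,\qquad\partial_zG=z^{d-1}\big(d\cdot g-\langle x,\nabla g\rangle\big).$$
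Hence $G(\omega)$ and $\nabla_yG(\omega)$ have order greater than $N-1$, and $\partial_zG(\omega)$ has order greater than $N-2$.

Let $H$ belong to the tangent space $T:=T_GM$, and let $\dot\omega\in\mathcal O^n$ be the derivative of $\omega$ in the direction $H$. The $z$-component of $\dot\omega$ is zero. Differentiating the above estimates therefore gives
$$\operatorname{ord}H(\omega)>N-1,\qquad\operatorname{ord}\big(\nabla H(\omega)+\nabla^2G(\omega)\dot\omega\big)>N-2.\tag{3.9}$$

For $1\le j\le n$, let $W_j(G)$ be the space of affine functions whose order along $\omega$ exceeds $jh+1$. It is the kernel of a matrix that is analytic in $G$. Fix a point $G\in M$ near which all these matrices have constant rank.

By Gaussian elimination, choose affine coordinates $u_1,\dots,u_n$, centred at $\omega(0)$, whose orders along $\omega$ increase strictly as long as they are finite. One of the orders is $1$, because $z$ is a combination of the $u_j$. Some of the last coordinates of $\omega$ may vanish identically. When applying Proposition 3.4, we replace these by distinct, sufficiently high powers of $z$. This affects neither $k$ nor the conditions defining $K$.

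If the first alternative of Proposition 3.4 holds, there are $N$ monomials in $\mathcal P_d$ with distinct orders at most $N-1$. By (3.9), their span meets $T$ only in $0$. Thus $\operatorname{codim}T\ge N$.

Suppose that the second alternative holds. Then $W_k(G)$ is spanned by $u_{k+1},\dots,u_n$. For $G'\in M$ near $G$, the space $W_k(G')$ has a basis
$$u_j-\ell_j(G')\quad(j>k),\qquad\ell_j(G')\in\operatorname{span}\{1,u_1,\dots,u_k\},$$
where each $\ell_j$ is analytic in $G'$ and $\ell_j(G)=0$. The differentials of the maps $\ell_j$ at $G$ vanish on a subspace $T'\subset T$ of codimension at most $r(k+1)$.

Let $H\in T'$. Differentiating the condition that defines $W_k$ shows that the components $\dot\omega_j$, $j>k$, have order greater than $\tau$. The $z$-component of $\dot\omega$ is zero, and the linear forms $z,u_{k+1},\dots,u_n$ are independent. So, modulo $z^\tau\mathcal O^n$, the vector $\dot\omega$ lies in a module with $k-1$ generators that does not depend on $H$.

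Since $N-2\ge\tau$, it follows from (3.9) that $\nabla H(\omega)$ lies, modulo $z^\tau\mathcal O^n$, in the image of this module under $\nabla^2G(\omega)$. Dropping the first component, we obtain a module $\Lambda$ as in Proposition 3.4 with $T'\subset K$. Therefore
$$\operatorname{codim}T\ge Q-r(k+1)=ne+3\ge N.\qquad∎$$

**Corollary 3.1.** *Let $n\ge2$ and $d\ge4$. Condition (1.3) fails on a subset of $\mathcal P_d$ of codimension exactly $d$. Every sufficient condition for an error bound of order $0$ at infinity fails on a manifold of codimension $d$ consisting of strictly feasible inequalities.*

*Proof.* If $g\in B_0$, then $0\in\partial g(\infty)$. Conversely, if $0\in\partial g(\infty)$, curve selection gives a semialgebraic curve with $\|\gamma(t)\|=t$ and $\nabla g(\gamma(t))\to0$. Its derivative is bounded for large $t$, so $g(\gamma(t))=o(t)$ and $g\in B_0$. Now apply Theorem 3.1 with $s=0$ and Proposition 3.2 with $N=d$. ∎

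**Example 3.1.** For quartics in two variables, the bounds of orders $-3,-2,\dots,3$ fail in codimensions $1,2,\dots,7$. Every higher order also fails in codimension $7$.

**Remark 3.1.** By Proposition 3.2, a real exponent $s\ge1-d$ gains no codimension over $\lfloor s\rfloor$. By Proposition 3.3, the ceiling $n(d-2)+3$ remains if $\|x\|^s$ is replaced by any locally bounded weight, even one that depends on $g$.

## 4. Systems of polynomial inequalities

We now consider
$$S=\{x\in\Omega: g_i(x)\le0,\ i=1,\dots,m\},\qquad(g_1,\dots,g_m)\in\mathcal P:=\mathcal P_{d_1}\times\dots\times\mathcal P_{d_m},$$
and take $g=\max_ig_i$ in (1.2). Using $\sum_i[g_i]_+$ instead changes only the constant $\alpha$.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^n$ be closed, unbounded and semialgebraic. Let $d:=\min_id_i\ge1$, and let $s$ be an integer with $1-d\le s\le1$. Then (3.1) holds outside a semialgebraic subset of $\mathcal P$ of codimension at least $d+s$.*

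*If moreover $\Omega=\mathbb R^n$, $n\ge2$ and $d\ge4$, the feasible systems without an error bound of order $s$ at infinity form a set of codimension exactly $d+s$.*

*Proof.* Let $B$ be the semialgebraic set of systems that violate (3.1), and assume it is nonempty. For a system in $B$ and large $t$, choose semialgebraically a point $\gamma$ of $\Omega\cap\{\|x\|_\infty=t\}$ at which $t^{s-1}(|g|+t\chi)$ is within $1/t$ of its infimum. Choose also convex coefficients $\lambda_l$ that attain $\chi(\gamma)$.

Pass to a manifold $M\subset B$ of the same dimension as in Lemma 2.1. We may assume that, for all systems in $M$ and large $t$, the following data are fixed: the stratum containing $\gamma$, the set $I=\{l:g_l(\gamma)=g(\gamma)\}$, an index $i\in I$ with $\lambda_i\ge1/m$, and an index $j$ with $|\gamma_j|=t$. Then
$$g_l(\gamma)=o(t^{1-s})\quad(l\in I),\qquad P_\gamma\sum_{l\in I}\lambda_l\nabla g_l(\gamma)=o(t^{-s}).$$

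Differentiate the first relations along a tangent vector $(H_1,\dots,H_m)$ of $M$, multiply by $\lambda_l$, and add. The derivative $\dot\gamma$ is $O(t)$ and tangent to the stratum, so
$$\sum_{l\in I}\lambda_lH_l(\gamma)=o(t^{1-s}).$$
Hence no nonzero tangent vector has $H_l=0$ for all $l\ne i$ and $H_i\in\operatorname{span}\{x_j^{1-s},\dots,x_j^{d_i}\}$. This gives $\operatorname{codim}B\ge d_i+s\ge d+s$.

For the second assertion, Proposition 3.1 gives the lower bound. For the upper bound, say $d_1=d$, and take $g_1$ in the manifold $Y$ of Proposition 3.2 with $N=d+s$. For $l\ge2$, take $g_l$ in a small neighbourhood of $-1-x_1^{d_l}$. Then $\bar x$ is feasible. The curves $\gamma$ of Proposition 3.2 lie in a fixed cone around the positive $x_1$-axis, so $g=g_1$ along them for large $t$. Since $S\subset\{g_1\le0\}$, the bound (1.2) fails on this family, which has codimension $d+s$. ∎

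**Remark 4.1.** For systems, the criteria of [17] leave much more room than for one inequality. Suppose that $d_1,d_2$ are even and that $g_1,g_2$ have positive definite leading forms of these degrees. For $i=1,2$, minimizing $g_i-\langle v,\cdot\rangle$ shows that $\nabla g_i$ is onto, so $\partial^\infty g_i(\infty)=\mathbb R^n$. The qualification condition of [17, Theorem 3.2] therefore fails on an open set of feasible systems. Among polynomials, [17, Theorem 3.3] covers only affine ones, since it requires the Lipschitz property at infinity. Condition (3.1) with $s=0$ fails only in codimension at least $\min_id_i$.

**Remark 4.2.** We have not determined the exact codimension for degrees $d\le3$, nor for systems with $m\ge2$ and $s\ge2$.
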